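# How Cold Can Langevin Run? Freezing Thresholds for Inverse Problems with Random Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the temperature can be lowered before Langevin dynamics for inverting a wide random ReLU generator stops mixing. Let $n$ be the latent dimension and $m=\alpha n$ the number of Gaussian measurements. Fast mixing from every bounded start holds for all signals up to inverse temperature $\beta\approx m$, and fails for some signal beyond it, up to powers of $\log\alpha$. For the signals in a small cap fixed in advance, the threshold moves to $n\alpha^{5/4}/\log^2\alpha$, and here our bounds match up to constants. The failures are caused by spurious local minima, whose existence the landscape analysis of Hand and Voroninski left undecided.

## 1 Introduction

We study the recovery of a latent vector $p\in\mathbb R^n$ from measurements $AG(p)$ of the output of a generative network (Bora et al., 2017). For expansive ReLU networks with Gaussian weights, Hand and Voroninski (2018) showed that the least-squares loss has a descent direction outside small neighborhoods of $p$ and of a negative multiple $-\rho p$. Their analysis does not describe the second neighborhood. The algorithm of Huang et al. (2021) avoids it by flipping the sign of the iterate.

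Daras, Dagan, Dimakis and Daskalakis (2022) showed that noise can take the place of the sign flip. In the limit of infinite width and infinitely many measurements, $-\rho p$ is a saddle, and Langevin dynamics at inverse temperature $\beta=Cn$ leaves it quickly. A sample at inverse temperature $\beta$ lies at distance about $\sqrt{n/\beta}$ from the signal, so accurate samples require a colder chain.

*How much of the noise is needed?* The limiting loss suggests that any positive amount will do, since it has no spurious minimum. We show that the answer changes at every large finite ratio $\alpha=m/n$. The measurements make the loss rough, and near the saddle the limiting loss is flat enough for the roughness to create wells.

**Our Contributions:**

1. We locate the freezing threshold over all signals at $\beta\approx m$, up to powers of $\log\alpha$. The signals that freeze first come from the hairy ball theorem.
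2. We show that these signals are exceptional. Over a small cap fixed in advance, the threshold is $\Theta(n\alpha^{5/4}/\log^2\alpha)$.
3. We prove that spurious local minima occur with high probability, for signals within $O(\alpha^{-1/4})$ of every unit vector. Hence the sign flip cannot simply be deleted from a guarantee that covers all signals and all starting points.

| Result | Signals | Mixing time independent of $n$ | Exponential time for some signal |
|---|---|---|---|
| Daras et al. (2022) | all | $\beta=Cn$ | not studied |
| This paper | all | $Cn\le\beta\le cm/\log\alpha$ | $\beta\ge m\log^{C}\alpha$ |
| This paper | a fixed small cap | $Cn\le\beta\le cn\alpha^{5/4}/\log^2\alpha$ | $\beta\ge Cn\alpha^{5/4}/\log^2\alpha$ |

*Table 1. Mixing from worst-case starts. Constants depend only on the depth.*

## 2 Langevin Dynamics at Low Temperature

**Setting.** Let $G(x)=\mathrm{ReLU}(W_d\cdots\mathrm{ReLU}(W_1x))$, with $d\ge2$. The matrix $W_i\in\mathbb R^{n_i\times n_{i-1}}$ has $N(0,2/n_i)$ entries, where $n_0=n$. The matrix $A\in\mathbb R^{m\times n_d}$ has $N(0,1/m)$ entries. All entries are independent. For a signal $p$, put
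$$f_p(x)=\tfrac12\|AG(x)-AG(p)\|^2,\qquad \mu(dx)\propto e^{-\beta f_p(x)}dx .$$
By homogeneity it suffices to consider unit signals. We work with the Langevin diffusion
$$dx_t=-\nabla f_p(x_t)\,dt+\sqrt{2/\beta}\,dB_t. \tag{1}$$
Its drift is measurable with linear growth, so it has a unique strong solution (Veretennikov, 1981). The solution is reversible for $\mu$ and does not hit the origin when $n\ge2$.

**Fast and frozen signals.** Let $\mathcal W$ be the 1-Wasserstein distance. A unit signal is *fast* at $\beta$ if, for every start with $0<\|x_0\|\le2$,
$$\mathcal W(\mathrm{Law}(x_t),\mu)\le C\,\frac{n}{\beta}\cdot\frac{\log\alpha}{\alpha}\qquad\text{for all }t\ge C\Big(\frac\beta n+\log\alpha\Big). \tag{2}$$
This error is much smaller than the spread $\sqrt{n/\beta}$ of $\mu$. The signal is *frozen* at $\beta$ if some initial distribution on $\{0<\|x\|\le2\}$ gives $\mathcal W(\mathrm{Law}(x_t),\mu)\ge1$ for all $t\le e^n$.

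## 3 Theoretical Results

**Theorem 3.1 (Informal).** *Let $\alpha$ be a large constant, and let each layer expand by a sufficiently large power of $\alpha$. With high probability, the following hold for $\beta\ge Cn$.*

1. *All signals are fast for $\beta\le cm/\log\alpha$. Some signal is frozen for $\beta\ge m\log^C\alpha$.*
2. *In a prescribed cap of small constant radius, all signals are fast for $\beta\le cn\alpha^{5/4}/\log^2\alpha$. Some signal in the cap is frozen for $\beta\ge Cn\alpha^{5/4}/\log^2\alpha$.*

If the rows of $A$ are rescaled to be standard Gaussian, then $e^{-\beta f_p}$ is the likelihood for noise variance $m/\beta$ per measurement. So the first threshold is reached roughly when the assumed noise becomes smaller than a single measurement.

**Sketch of the proof:** Put $\epsilon=\alpha^{-1/2}$ and ignore logarithms. At angular distance $s$ from the saddle, the limiting loss has dropped by only $s^3$. The measurements add a linear term, whose size $\tau\lesssim\epsilon$ we call the *tilt*. Through the kinks of the network, they also add a rough term of size $\epsilon R^{3/2}$ at each small scale $R$.

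For a typical signal, $\tau\asymp\epsilon$. The tilt moves the saddle by $\sqrt\epsilon$, to a place where the curvature is $\sqrt\epsilon$. Roughness beats curvature when $\epsilon R^{3/2}\gtrsim\sqrt\epsilon R^2$. This allows wells of radius $\epsilon$ and depth $\epsilon^{5/2}$.

The tilt is the length of a tangent vector field on the sphere of signals, and topology forces it to nearly vanish somewhere. There the roughness competes only with $R^3$, which allows wells of radius $\epsilon^{2/3}$ and depth $\epsilon^2$. In both cases a well of depth $h$ traps the dynamics once $\beta h$ exceeds the entropy, which is of order $n$.

For the upper bounds we use a potential centered at the displaced saddle. For the lower bounds, Gordon's min-max inequality finds a point around which the rough term rises above an affine function in all tangential directions at once. We then move the signal slightly to cancel the slope of that function. Appendix A gives the formal statement and Appendix B the proof.

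## 4 Related Work

The landscape and its concentration conditions are due to Hand and Voroninski (2018). Daskalakis et al. (2020) proved the condition on the weights under constant expansion. In discussing their experiments, Heckel et al. (2018) remark that some instances have a local minimum opposite the signal. We know of no earlier proof that such minima occur with high probability in the Gaussian model. Our potential adapts the cosine term in the potential of Daras et al. (2022). Nguyen et al. (2021) analyze Langevin dynamics for generators under smoothness assumptions.

For smooth losses, nondegenerate critical points of the population risk transfer to the empirical risk (Mei et al., 2018). Zhang et al. (2017) and Jin et al. (2018) give noisy algorithms that tolerate shallow empirical minima. Closest to our lower bounds, Wang et al. (2026) show that a nonsmooth empirical risk can have sharp spurious minima near the saddles of a benign population risk. Our concern is the depth of such minima in the generative model, which sets the freezing temperature.

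Gheissari et al. (2026) find a low-temperature transition in worst-case mixing for spiked matrices. Our bottleneck argument is standard; see Bandeira et al. (2022) for related uses. Balancing a smooth potential against disorder is an idea from physics (Imry and Ma, 1975; Fyodorov and Sommers, 2007).

## 5 Conclusions

For wide random generators, the number of measurements determines how much noise is needed to replace the sign flip. Our lower bounds use the quantifiers of the existing guarantees: the signal and the start may depend on $G$ and $A$. They say nothing against random initialization. For a single signal fixed in advance we prove fast mixing up to $\beta\asymp n\alpha^{5/4}/\log^2\alpha$, and leave the matching lower bound open. We also do not treat discretizations of (1).

## A Formal statement

Assume that $m=\alpha n$ and $\omega\le n_i/n_{i-1}\le\omega^2$ for all $i$, where $\omega\ge\alpha^{45}$. The parameters $d,\alpha,\omega$ are fixed, and "with high probability" (w.h.p.) refers to $n\to\infty$. The number $\rho\in[1/\pi,1)$ depends only on $d$ and is defined in Section B.2. We have not optimized the exponents $45$ and $121$.

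**Theorem A.1.** *For each $d\ge2$ there are $c,C,\alpha_0>0$ with the following property. If $\alpha\ge\alpha_0$ and $\bar p$ is a deterministic unit vector, then w.h.p.:*

*(a) Every unit signal is fast whenever $Cn\le\beta\le cm/\log\alpha$.*

*(b) Some unit signal is frozen at every $\beta\ge m\log^{121}\alpha$.*

*(c) Every unit signal within distance $c$ of $\bar p$ is fast whenever $Cn\le\beta\le cn\alpha^{5/4}/\log^2\alpha$.*

*(d) Within distance $C\alpha^{-1/4}$ of every unit vector there is a unit signal that is frozen at every $\beta\ge Cn\alpha^{5/4}/\log^2\alpha$.*

*For the signals $p$ in (b) and (d), $f_p$ has a non-global local minimum within $C\alpha^{-1/4}$ of $-\rho p$.*

## B Proof

### B.1 Overview

Sections B.2 and B.3 split the loss into a smooth part and a rough part, and Section B.4 estimates the tilt. Section B.5 proves fast mixing. Sections B.6 and B.7 construct wells and show that they trap the dynamics. Section B.8 chooses the parameters.

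**Notation.** Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $d$. We take $\alpha$ large and then $n$ large, and $o(1)$ refers to $n\to\infty$. Set
$$\epsilon=\alpha^{-1/2},\quad \bar\epsilon=\epsilon\sqrt{\log\alpha},\quad \delta=\alpha^{-3},\quad b=\beta/n,\quad E=A^\top A-I .$$
Write $\hat x=x/\|x\|$, and $P_\sigma=I-\sigma\sigma^\top$ for a unit vector $\sigma$.

### B.2 Properties of the limiting loss

Define $g:[0,\pi]\to[0,\pi/2]$ and $\kappa:[-1,1]\to[0,1]$ by
$$\cos g(\theta)=\frac{(\pi-\theta)\cos\theta+\sin\theta}{\pi},\qquad \kappa(\cos\theta)=\cos g^{\circ d}(\theta),$$
and let $\rho=\kappa(-1)$. The function $g$ is increasing and analytic on the closed interval, with $g(0)=0$ and $g'(0)=1$. The chain rule gives $\kappa'(\cos\theta)=\prod_{i=0}^{d-1}(1-g^{\circ i}(\theta)/\pi)$. So $\kappa$ is increasing, convex and 1-Lipschitz, and
$$\kappa'(\cos\theta)\asymp\pi-\theta,\qquad \kappa'(\cos\theta)=1-\tfrac d\pi\theta+O(\theta^2),\qquad \kappa''(\cos\theta)\sin\theta=\tfrac d\pi+O(\theta). \tag{3}$$

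Put $k(x,y)=\|x\|\|y\|\kappa(\langle\hat x,\hat y\rangle)$. The limiting loss is $L_p(x)=\frac12\|x\|^2-k(x,p)+\frac12\|p\|^2$. For $x=r\sigma$ with $\|\sigma\|=1$,
$$\nabla L_p(x)=\big(r-\|p\|\kappa(\langle\sigma,\hat p\rangle)\big)\sigma-\|p\|\kappa'(\langle\sigma,\hat p\rangle)P_\sigma\hat p. \tag{4}$$
With $\kappa$ and its derivatives evaluated at $t=\langle\hat x,\hat y\rangle$, the mixed derivative $M=\nabla_x\nabla_yk$ is
$$M(x,y)=\kappa'I+(\kappa-t\kappa')\hat x\hat y^\top+\kappa''(\hat y-t\hat x)(\hat x-t\hat y)^\top. \tag{5}$$

**Lemma B.1.** *On $\{0.1\le\|x\|,\|y\|\le10\}$, the Hessian of $k$ is bounded by $C$ and locally $C$-Lipschitz. For unit $p$,*
$$\nabla^2L_p(p)=I,\qquad\nabla^2L_p(-\rho p)=pp^\top,\qquad L_p(x)\ge c\|x-p\|^2 .$$

*Proof.* The analytic function $\theta\mapsto\kappa(\cos\theta)$ has zero derivative at both endpoints. Splitting its Taylor series there into even and odd parts gives $\kappa(t)=a_\pm(t)+(1\mp t)^{3/2}b_\pm(t)$ near $t=\pm1$, with $a_\pm,b_\pm$ analytic. Now $1\mp t=\frac12\|\hat x\mp\hat y\|^2$, and $u\mapsto\|u\|^3$ has a Lipschitz Hessian with a dimension-free constant. This proves the first claim.

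Let $\theta=\angle(x,p)$. For bounded $r$, (3) gives both $L_p(x)=\frac12\|x-p\|^2+O(\theta^3)$ and
$$L_p(x)=\tfrac12(r-\rho)^2+\tfrac12(1-\rho^2)+O((\pi-\theta)^3).$$
These identify the two Hessians. Finally, $L_p(x)=\frac12(r-1)^2+r(1-\kappa(\cos\theta))$, and convexity gives $1-\kappa(t)\ge\frac{1-\rho}2(1-t)$. ∎

### B.3 The finite network and the measurements

Let $W_{+,x}=\mathrm{diag}(Wx>0)W$. Let $J_x$ be the product of these masked matrices along the forward pass of $x$. Then $J_x$ depends only on $\hat x$, and
$$G(x)=J_xx,\qquad G(x+v)-G(x)=\int_0^1J_{x+sv}v\,ds.$$

Put $\delta_0=\omega^{-1/3}\le\delta^5$. We use Theorem 3.2 of Daskalakis et al. (2020). In our normalization it says the following. If a layer $W$ expands by at least $C\delta_0^{-2}\log(1/\delta_0)$, then with probability $1-e^{-cn}$, for all nonzero $x,y$ at angle $\theta$,
$$\Big\|W_{+,x}^\top W_{+,y}-\Big(1-\frac\theta\pi\Big)I-\frac{\sin\theta}{\pi}S_{x,y}\Big\|\le\delta_0 .$$
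Here $S_{x,y}$ exchanges $\hat x$ and $\hat y$ and vanishes on their orthogonal complement.

**Lemma B.2.** *W.h.p., for all nonzero $x,y$,*
$$\|J_x\|\le2,\qquad\|J_x-J_y\|\le C\sqrt{\|\hat x-\hat y\|+\delta_0},\qquad\|J_x^\top J_y-M(x,y)\|\le C\delta .$$

*Proof.* The cited bound makes each $W_{+,x}$ a near isometry, and gives $\|W_{+,x}-W_{+,y}\|^2\le C(\theta+\delta_0)$. So each layer nearly preserves norms and is $(1+\delta_0)$-Lipschitz. The angle between the images of $x$ and $y$ therefore stays below $C\|\hat x-\hat y\|$. The first two claims follow, the second by telescoping.

Induction over the layers also gives $|\langle G(x),G(y)\rangle-k(x,y)|\le C\delta_0\|x\|\|y\|$, because the one-layer cosine map is 1-Lipschitz. For unit vectors $x,y,v,v'$, consider
$$s^{-2}\langle G(x+sv)-G(x),\,G(y+sv')-G(y)\rangle .$$
This is within $C\sqrt{s+\delta_0}$ of $\langle J_xv,J_yv'\rangle$. By Lemma B.1 it is also within $C(s+\delta_0/s^2)$ of $\langle v,M(x,y)v'\rangle$. Take $s=\delta_0^{2/5}$. ∎

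**Lemma B.3.** *W.h.p., for all nonzero $x,x',y$ and all $s\in[\delta^2,2]$ with $\|\hat x-\hat x'\|\le s$,*
$$\|J_x^\top EJ_y\|\le C\epsilon,\qquad\|(J_x-J_{x'})^\top EJ_y\|\le C\epsilon\sqrt{s\log(10/s)} .$$

*Proof.* Fix weights satisfying Lemma B.2, and let $\ell=\lceil\log_2(1/\delta_0)\rceil$. Given the earlier masks, the mask of layer $i$ is determined by the signs of $n_i$ linear functionals on $\mathbb R^n$. By Sauer's lemma, $J_x$ takes at most $\prod_i(en_i/n)^n\le e^{C\ell n}$ values.

For $0\le j<\ell$, take a $2^{-j}$-net of the sphere with at most $(3\cdot2^j)^n$ points. Let $J_x^{(j)}$ be the value of $J$ at the net point nearest to $\hat x$. Set $J_x^{(\ell)}=J_x$ and $J_x^{(-1)}=0$. Let $\mathcal U_j$ contain all differences $J_x^{(j)}-J_x^{(j-1)}$ and, for $j<\ell$, all differences $J_u-J_{u'}$ between points of the $j$th net at distance at most $4\cdot2^{-j}$. Then $|\mathcal U_j|\le e^{C(j+1)n}$, and its elements have norm at most $C2^{-j/2}$.

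For fixed unit vectors $u,v$, Bernstein's inequality gives $|\langle u,Ev\rangle|\le C(\epsilon\sqrt a+\epsilon^2a)$ with probability $1-2e^{-an}$. Use $1/4$-nets for the operator norm and take a union bound. W.h.p., for all $i,j$ and all $U\in\mathcal U_i$, $U'\in\mathcal U_j$,
$$\|U^\top EU'\|\le C2^{-(i+j)/2}\big(\epsilon\sqrt{i+j+1}+\epsilon^2(i+j+1)\big).$$
Summing over $i,j\ge0$ proves the first claim. For the second, expand $J_x-J_{x'}$ from the level $i_0$ with $2^{-i_0}\le s\le2^{1-i_0}$. Sum over $i\ge i_0$ and $j\ge0$, using $i_0+1\le C\log(10/s)\le\epsilon^{-2}$. ∎

From now on we work on these two events. Define the measurement error and its gradient by
$$N_p(x)=\tfrac12\langle G(x)-G(p),E(G(x)-G(p))\rangle,\qquad\xi_p(x)=J_x^\top E(G(x)-G(p)).$$
Write differences of $G$ as integrals of $J$, and use $M(x,y)y=\nabla_xk(x,y)$. The two lemmas then give
$$\nabla f_p(x)=\nabla L_p(x)+\xi_p(x)+O(\delta)(\|x\|+\|p\|),\qquad\|\xi_p(x)\|\le C\epsilon\|x-p\|, \tag{6}$$
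$$\|\xi_p(x)-\xi_{p'}(x')\|\le C\bar\epsilon\big(\sqrt{\|\hat x-\hat x'\|}+\delta\big)\|x-p\|+C\epsilon\big(\|x-x'\|+\|p-p'\|\big). \tag{7}$$
Together with Lemma B.1 they also give, for unit $p$,
$$c\|x-p\|^2-C\delta\le f_p(x)\le C\|x-p\|^2. \tag{8}$$

The maps $\sigma\mapsto\xi_p(\rho\sigma)$ and $p\mapsto\xi_p(-\rho p)$ are discontinuous. By (7), averaging either one over caps of radius $\delta^2$, on the sphere or on a subsphere, gives a continuous map within $C\delta$ of it. We call this its *smoothing*.

### B.4 The tilt at the saddle

For unit $p$, define $\tau(p)=\|P_p\,\xi_p(-\rho p)\|$. By (6), $\tau(p)\le C\epsilon$.

Fix the weights and a unit vector $p_0$, and let $a=G(-\rho p_0)-G(p_0)$. Then $\|a\|^2=1-\rho^2+O(\delta)$. Put $\chi=\|A\hat a\|^2$. Given $A\hat a$, the vector $A^\top A\hat a$ has law $N(\chi\hat a,\frac\chi mP_{\hat a})$. After adding an independent Gaussian coordinate along $\hat a$, we may write
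$$Ea=\gamma\,\mathbf g+\gamma'\hat a,\qquad\gamma=\|a\|\sqrt{\chi/m},\qquad\gamma'=\|a\|(\chi-1)-\gamma\langle\mathbf g,\hat a\rangle, \tag{9}$$
where $\mathbf g$ is standard Gaussian in $\mathbb R^{n_d}$. By Gaussian and chi-squared tail bounds, $\gamma\asymp m^{-1/2}$ and $|\gamma'|\le C\bar\epsilon$ with probability at least $1-\alpha^{-10n}$. Also $\gamma'\to0$ in probability.

**Lemma B.4.** *W.h.p., $\tau(p)\ge c\epsilon$ for every unit $p$ with $\|p-\bar p\|\le c$, and $\tau(p)\le C\delta$ for some unit $p$.*

*Proof.* Apply (9) with $p_0=\bar p$. The matrix $J_{-\bar p}$ is a near isometry, so $\|P_{\bar p}J_{-\bar p}^\top\mathbf g\|\ge\sqrt n/2$ w.h.p. Hence $\tau(\bar p)\ge c\epsilon$. By Lemma B.3, $\tau$ varies by at most $C\epsilon\sqrt{s\log(10/s)}$ on a cap of radius $s$. Taking $s$ to be a small constant proves the first claim.

For the second, let $\mathcal H=\mathbb R^n$ if $n$ is odd. If $n$ is even, let $\mathcal H=\mathbf e^\perp$, where $\mathbf e$ is the last coordinate vector. Let $\zeta(p)$ be the projection of $\xi_p(-\rho p)$ onto $\mathcal H\cap p^\perp$. The unit sphere of $\mathcal H$ has even dimension. By the hairy ball theorem, the same projection of the smoothing vanishes somewhere on it. So the point $p$ that minimizes $\|\zeta\|$ over a fixed finite $\delta^2$-net of this sphere has $\|\zeta(p)\|\le C\delta$. This settles odd $n$.

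For even $n$, one coordinate remains. It equals
$$\langle\xi_p(-\rho p),\mathbf e\rangle=\langle W_1\mathbf e,\,B^\top E(G(-\rho p)-G(p))\rangle,$$
where $B$ is the product of the first mask and the later masked layers at $-p$. The chosen point $p$ and the second vector in this inner product do not depend on the column $W_1\mathbf e$. W.h.p. that vector has norm bounded independently of $n$, since $\|B\|\le2$ and $\|E\|\le C\omega^{2d}$. Conditionally on everything except $W_1\mathbf e$, the coordinate is therefore a centered Gaussian with variance $o(1)$. ∎

### B.5 Escaping from the saddle

**Proposition B.5.** *A unit signal $p$ is fast if $C\le b\le c\bar\epsilon^{-2}$. If $\tau(p)$ satisfies the lower bound of Lemma B.4, then $p$ is fast if $C\le b\le c\,\epsilon^{3/2}\bar\epsilon^{-4}$.*

*Proof.* In both cases $b\le\alpha^{5/4}$, so $\delta\le\bar\epsilon^2/b$. Let $\mathcal L=\beta^{-1}\Delta-\langle\nabla f_p,\nabla\rangle$, write $x=r\sigma$, and put $T=C(b+\log\alpha)$. We first follow a trajectory with $0<\|x_0\|\le3$ over $[0,T]$.

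We use the following observation repeatedly. Suppose that an Itô process $Y$ has drift at most $-a<0$ whenever $Y>y$, and that its martingale part oscillates by at most $\eta$ on $[0,T]$. Then
$$Y_t\le\max(y,Y_0-at)+\eta. \tag{10}$$
To see this, integrate from the last time at which $Y\le y$, or from $0$ if there is none. The martingales below have quadratic variation $O(T/\beta)=o(1)$. So we may take $\eta=o(1)$ with probability $1-o(1)$.

*Step 1: the radius.* By (4) and (6),
$$\mathcal Lr=\kappa(\langle\sigma,p\rangle)-r+O(\epsilon)(1+r)+\frac{n-1}{\beta r}. \tag{11}$$
This is at least $\rho/8$ for $r<3\rho/4$, and at most $-1/2$ for $r>2$. By (10), $r\in[\rho/2,4]$ throughout $[6,T]$.

*Step 2: the displaced saddle.* Let $F(\sigma)=\kappa'(\langle\sigma,p\rangle)P_\sigma p$, and let $\tilde\xi$ be the smoothing of $\sigma\mapsto\xi_p(\rho\sigma)$. Near $-p$, the field $F$ points away from $-p$ and has length $\asymp\|\sigma+p\|^2$. Hence $F-P_\sigma\tilde\xi$ points outward on the boundary of the cap $\{\|\sigma+p\|\le C\sqrt\epsilon\}$. By Brouwer's theorem there is a point $q$ in this cap with $F(q)=P_q\tilde\xi(q)$.

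Put $\lambda=\|q+p\|\le C\sqrt\epsilon$. By (7), $\|F(q)\|\ge\tau(p)-C\bar\epsilon\,\epsilon^{1/4}$. So $\lambda\ge c\sqrt\epsilon$ in the second case of the proposition.

*Step 3: the potential.* Define $V(x)=\langle\sigma,q\rangle+\epsilon(r-\rho)^2$, and let $s=\|\sigma-q\|$. For $r\in[\rho/2,4]$,
$$\mathcal L\langle\sigma,q\rangle=\frac1r\langle F(\sigma)-\xi_p(x),P_\sigma q\rangle-\frac{n-1}{\beta r^2}\langle\sigma,q\rangle+O(\delta).$$
By (3), $\kappa(\langle\sigma,p\rangle)-\rho\le C(s+\lambda)^3$. So (11) gives
$$\mathcal L(r-\rho)^2\le-(r-\rho)^2+C(s^6+\epsilon^2+1/b).$$

Write $t_\sigma=\langle\sigma,p\rangle$, and suppose first that $t_\sigma\le-1/2$. Expanding the inner products gives
$$\langle F(\sigma),q\rangle+\langle F(q),\sigma\rangle=-\big(\kappa'(t_\sigma)-\kappa'(t_q)\big)(t_\sigma-t_q)+\frac{s^2}2\big(\kappa'(t_\sigma)t_\sigma+\kappa'(t_q)t_q\big).$$
By convexity and (3), this is at most $-c(s+\lambda)s^2$. Since $P_q\sigma+P_\sigma q=\frac{s^2}2(\sigma+q)$, we also have
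$$\langle F(q),\sigma\rangle=-\langle\tilde\xi(q),P_\sigma q\rangle+O(\epsilon s^2).$$
Combine these with $\|P_\sigma q\|\le s$, and bound $\xi_p(x)-\tilde\xi(q)$ by (7). We obtain
$$\langle F(\sigma)-\xi_p(x),P_\sigma q\rangle\le-c(s+\lambda)s^2+C\bar\epsilon s^{3/2}+C\epsilon s|r-\rho|+C\delta .$$
The radial part of $V$ absorbs the cross term at a cost of $C\epsilon s^2\le C\bar\epsilon s^{3/2}$. As $\langle\sigma,q\rangle\ge1/3$, it follows that
$$\mathcal LV\le C\bar\epsilon s^{3/2}-c(s+\lambda)s^2+C\epsilon^3-\frac cb\le C\min\Big(\bar\epsilon^2,\frac{\bar\epsilon^4}{\lambda^3}\Big)-\frac cb ,$$
where the last step maximizes over $s$. Under either hypothesis of the proposition, $\mathcal LV\le-c/b$.

Next suppose that $-1/2\le t_\sigma\le1-l$, for a small constant $l$. Then $\langle F(\sigma),q\rangle=-\kappa'(t_\sigma)(1-t_\sigma^2)+O(\sqrt\epsilon)$, and the other terms of $\mathcal LV$ are $O(\epsilon+1/b)$. So again $\mathcal LV\le-c/b$, provided $b$ and $\alpha$ are large in terms of $l$.

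*Step 4: arrival.* We have $V=-t_\sigma+O(\sqrt\epsilon)$. By (10), $t_\sigma\ge1-3l$ from time $Cb$ until $T$. During that period, (11) pushes $r$ toward $1$ at speed at least $l$ whenever $|r-1|>5l$. After a further constant time, the trajectory stays in $B(p,C\sqrt l)$.

By Lemma B.1 we can choose $l$ so that $\nabla^2L_p\succeq\frac34I$ on this ball. There $\mathcal L\|x-p\|^2\le-\|x-p\|^2+C/b$. By (10), $\|x_t-p\|\le Cb^{-1/2}$ from time $Cb$ until $T$.

*Step 5: coupling.* Drive two such trajectories with the same Brownian motion, and let $u_t$ be their distance. Once both have arrived, (6) and (7) give, for almost every $t$,
$$\dot u_t\le-\tfrac34u_t+C\epsilon u_t+C\bar\epsilon\sqrt{u_t/b}+C\delta\le-\tfrac12u_t+C\bar\epsilon^2/b .$$
Hence $u_T\le C\bar\epsilon^2/b$ with probability $1-o(1)$.

It remains to pass to expectations and to later times. We have $\langle\nabla f_p(x),x\rangle\ge0.9r^2-1.1r$, so $\mathcal Lr^n\le-\frac n4r^n+Cn2^n$. Thus $\mathbb E\|x_t\|^n\le C2^n$ for all $t$, both when $\|x_0\|\le2$ and when $x_0\sim\mu$. For any $t\ge T$, both trajectories therefore have norm at most $3$ at time $t-T$ with probability $1-o(1)$. Apply the argument above from that time. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expected distance. This proves (2). ∎

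### B.6 Wells in the measurement error

We use Theorem 1.1 of Gordon (1985) in the following form. Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with unit variances. Suppose that the covariances of $Y$ are at least those of $X$ within each row, and at most those of $X$ between different rows. Then, for all $s$,
$$\Pr[\max_i\min_jY_{ij}\le s]\le\Pr[\max_i\min_jX_{ij}\le s].$$

Fix an $\epsilon^2$-net $\mathcal P$ of the unit sphere with at most $(3\alpha)^n$ points. Fix $K$ and $R$, independent of $n$, with
$$K\ge\log^{40}\alpha,\qquad R\ge\epsilon,\qquad K^6R\le1. \tag{12}$$
Put $D=K^2R$ and $h=c_1\epsilon R^{3/2}\sqrt{\log K}$, for a small constant $c_1$.

**Proposition B.6.** *W.h.p., for every $p_0\in\mathcal P$ there are vectors $z,w$ with $\|z+\rho p_0\|\le D$ such that:*

*(i) $\|\xi_{p_0}(x)-w\|\le C\bar\epsilon\sqrt R$ for all $x\in B(z,R)$;*

*(ii) $\Phi(v):=N_{p_0}(z+v)-N_{p_0}(z)-\langle w,v\rangle\ge8h$ for all $v\perp p_0$ with $\|v\|=R$.*

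*Proof.* Fix the weights and $p_0$. Put $x_-=-\rho p_0$, $\Pi=x_-+p_0^\perp$ and $n'=n-1$.

We form an array. Its rows are indexed by a maximal $KR$-separated set of points $z\in\Pi\cap B(x_-,D)$, so there are at least $K^{n'}$ rows. Its columns are indexed by a $(3R/\log\alpha)$-net of $\{v\perp p_0:\|v\|=R\}$ with at most $(\log\alpha)^{n'}$ points.

Let $S_z$ be the sphere of radius $R$ about $z$ in $\Pi$, and let $w_z$ be the average of $\xi_{p_0}$ over $S_z$. By (7), every pair $(z,w_z)$ satisfies (i). Let $\nu_{z,v}$ be the uniform probability measure on the segment $[z,z+v]$ minus the uniform probability measure on $S_z$. For the pair $(z,w_z)$,
$$\Phi(v)=\int\langle\xi_{p_0}(y),v\rangle\,\nu_{z,v}(dy).$$

*Step 1: reduction to a Gaussian array.* Put $\Gamma_{z,v}=\int J_yv\,\nu_{z,v}(dy)$. With $a$ as in (9), we have $\xi_{p_0}(y)=J_y^\top Ea+\xi_{x_-}(y)$. On $B(z,R)$, the last term oscillates by at most $C(\bar\epsilon D\sqrt R+\epsilon R)$, by (7). On the same ball, $J_y^\top a$ oscillates by at most $CR$, by Lemmas B.1 and B.2. Since $\nu_{z,v}$ has total mass zero, the bounds following (9) give
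$$\Phi(v)=\gamma\langle\mathbf g,\Gamma_{z,v}\rangle+O\big(\bar\epsilon R^{3/2}(D+\sqrt R)\big). \tag{13}$$

*Step 2: covariances.* Let $y,y'\in\Pi\cap B(x_-,2D)$ and $u=y-y'$. Then $\hat y-\hat y'=u/\rho+O(D\|u\|)$. For columns $v,v'$, the products $\langle v,\hat y\rangle$ and $\langle v',\hat y'\rangle$ are $O(DR)$. Substituting (3) into (5) and using Lemma B.2, we get
$$\langle J_yv,J_{y'}v'\rangle=\langle v,v'\rangle-\frac d{\pi\rho}\langle v,H(u)v'\rangle+O(D^2R^2),$$
where
$$H(u)=\|u\|I+\frac{uu^\top}{\|u\|}=\tfrac13\nabla^2\|u\|^3 .$$
The constant term integrates to zero, and $D^2R^2\le R^3/K^2$ by (12). Therefore
$$\langle\Gamma_{z,v},\Gamma_{z',v'}\rangle=-\frac d{\pi\rho}\iint\langle v,H(y-y')v'\rangle\,\nu_{z,v}(dy)\,\nu_{z',v'}(dy')+O(R^3/K^2). \tag{14}$$

If $z\ne z'$, we may replace $H(y-y')$ by $H(y-y')-H(z-y')-H(y-z')+H(z-z')$. The second derivative of $H$ has norm at most $C/\|u\|$, so this double difference is $O(R/K)$. Hence (14) is $O(R^3/K)$.

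If $z=z'$, translate and rescale so that $z=0$ and $R=1$, and put $t=\langle v,v'\rangle$. Let $\sigma,\sigma'$ be independent uniform unit vectors in $p_0^\perp$. The negative of the double integral in (14) is a sum of four terms:

- The two segments contribute $\frac13(\|v-v'\|^3-2)$, by integrating the mixed derivative of $\frac13\|sv-s'v'\|^3$ over $[0,1]^2$.
- Each of the two segment–sphere pairs contributes $\mathbb E\langle v',\|v-\sigma\|(v-\sigma)+\sigma\rangle=\sqrt2\,t+o(1)$.
- The two spheres contribute $-\mathbb E\langle v,H(\sigma-\sigma')v'\rangle=-\sqrt2\,t+o(1)$.

The errors are uniform in $v,v'$. The total is $\Sigma(t)+o(1)$, where
$$\Sigma(t)=\tfrac13\big((2-2t)^{3/2}-2\big)+\sqrt2\,t .$$
This function is convex on $[-1,1]$. Its minimum is $\Sigma(0)>0.27$ and its maximum is $\Sigma(1)<0.75$.

It follows that $\|\Gamma_{z,v}\|\asymp R^{3/2}$. Moreover, the array $Y_{z,v}=\langle\mathbf g,\Gamma_{z,v}\rangle/\|\Gamma_{z,v}\|$ has covariances at least $1/3$ within rows and at most $\eta:=C/K$ between rows.

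*Step 3: comparison.* Apply Gordon's inequality with
$$X_{z,v}=\sqrt\eta\,Z+\sqrt{1/3-\eta}\,Z_z+\sqrt{2/3}\,Z_{z,v},$$
where all the $Z$'s are independent standard Gaussians. Put $s=\sqrt{n'\log K}$. Call a row good if $Z_z\ge s$ and $\min_vZ_{z,v}\ge-s/4$.

The first condition has probability at least $K^{-0.6n'}$. The second fails with probability at most $(\log\alpha)^{n'}K^{-n'/32}\le1/2$. So the probability that no row is good is at most $\exp(-K^{0.4n'}/2)$. Also $\Pr[\sqrt\eta\,Z<-s/8]\le e^{-cKn'}$. Outside these two events, some row has $X_{z,v}>s/8$ for all $v$.

Thus $\max_z\min_vY_{z,v}>s/8$ with probability at least $1-\alpha^{-10n}$. This bound and those following (9) survive a union bound over $\mathcal P$. For the maximizing row, (12) and (13) give $\Phi(v)\ge c\epsilon R^{3/2}\sqrt{\log K}$ at every column. By (i), $\Phi$ is $C\bar\epsilon\sqrt R$-Lipschitz. So passing from the net to all $v$ costs at most $C\epsilon R^{3/2}/\sqrt{\log\alpha}$, which proves (ii). ∎

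### B.7 Trapping the dynamics

Put $\vartheta=c_2\sqrt{\log K/\log\alpha}$. We take $c_2$ small enough that $\vartheta\le1/10$ and that $\Phi$ changes by at most $h$ over distances $\vartheta R$.

**Proposition B.7.** *Assume the conclusion of Proposition B.6. Let $p_0\in\mathcal P$ and $\psi=D+(\tau(p_0)+\bar\epsilon\sqrt D)^{1/2}$. Suppose that*
$$\psi\sqrt R\le c_3\,\epsilon\sqrt{\log K} \tag{15}$$
*for a small constant $c_3$. Then some unit signal $p$ within $C\psi$ of $p_0$ is frozen at every $\beta\ge Cn\log(1/\vartheta)/h$. Its loss has a non-global local minimum within $C\psi$ of $-\rho p$.*

*Proof. Step 1: canceling the slope.* Write $z=r\sigma$. Then $|r-\rho|+\|\sigma+p_0\|\le CD$. By (6) and (7), $\|w\|\le C\epsilon$ and $\|P_\sigma w\|\le C\psi^2$. Let $u\perp\sigma$ be a unit vector with $P_\sigma w=\|P_\sigma w\|u$, and consider signals
$$p=\varrho(-\cos\phi\;\sigma+\sin\phi\;u).$$
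By (4), the equation $\nabla L_p(z)=-w$ becomes
$$\varrho\,\kappa(-\cos\phi)=r+\langle w,\sigma\rangle,\qquad\varrho\,\kappa'(-\cos\phi)\sin\phi=\|P_\sigma w\| .$$
The second left side divided by the first is continuous in $\phi$, and is $\asymp\phi^2$ on $[0,\pi/2]$. So there is a solution with $\phi\le C\psi$ and $|\varrho-1|\le C\psi$. In particular, $\|p-p_0\|\le C\psi$.

By Lemma B.1, $\nabla^2L_p=p_0p_0^\top+O(\psi)$ on $B(z,R)$. Also $\|\xi_p-\xi_{p_0}\|\le C\epsilon\psi\le C\psi R$ and $\delta\le\psi R$. So for $\|v\|\le R$, (6) gives
$$\nabla f_p(z+v)=\langle v,p_0\rangle p_0+\xi_{p_0}(z+v)-w+O(\psi R).$$
Integrating and using (15),
$$\big|f_p(z+v)-f_p(z)-\tfrac12\langle v,p_0\rangle^2-\Phi(v)\big|\le h. \tag{16}$$

*Step 2: the barrier.* Let $\mathcal S=\{z+v:(1-\vartheta)R\le\|v\|\le R\}$, and take $z+v\in\mathcal S$. If $|\langle v,p_0\rangle|\le\vartheta R$, then $v$ is within $3\vartheta R$ of a vector covered by Proposition B.6(ii), so $\Phi(v)\ge5h$. Otherwise,
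$$\tfrac12\langle v,p_0\rangle^2+\Phi(v)\ge\tfrac12\vartheta^2R^2-C\bar\epsilon R^{3/2}\ge5h,$$
because $R\ge\epsilon$. By (16), $f_p\ge f_p(z)+4h$ on $\mathcal S$. So $f_p$ has a local minimum inside $B(z,R)$. Its value is positive by (8) and homogeneity, whereas $f_p(p)=0$.

Let $\mathcal C=\{z+v:\|v\|\le\vartheta R,\ \langle v,p_0\rangle^2\le2h\}$. By (16), $f_p\le f_p(z)+3h$ on $\mathcal C$. For large $n$, this set has at least half the volume of $B(z,\vartheta R)$. Thus, if $\beta h\ge4n\log(1/\vartheta)$,
$$\frac{\mu(\mathcal S)}{\mu(\mathcal C)}\le2\vartheta^{-n}e^{-\beta h}\le e^{-2n}.$$

*Step 3: the escape time.* Let $\varphi$ be the radial function that equals $1$ on $B(z,(1-\vartheta)R)$, vanishes outside $B(z,R)$, and is linear in between. Let $Q_t$ be the semigroup of (1). By the spectral theorem, for large $n$,
$$\int\varphi\,(\varphi-Q_t\varphi)\,d\mu\le\frac t\beta\int\|\nabla\varphi\|^2d\mu\le t\,\mu(\mathcal S).$$
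Also $\int\varphi(1-\varphi)\,d\mu\le\mu(\mathcal S)$. Start the diffusion from the law proportional to $\varphi\,d\mu$. Then, for $t\le e^n$,
$$\Pr[x_t\notin B(z,R)]\le\frac{\int\varphi\,(1-Q_t\varphi)\,d\mu}{\int\varphi\,d\mu}\le(1+t)\frac{\mu(\mathcal S)}{\mu(\mathcal C)}\le2e^{-n}.$$

*Step 4: distance from stationarity.* Dividing the diffusion by $\varrho$ gives the diffusion for the unit signal $p/\varrho$ at inverse temperature $\varrho^2\beta$. So we may normalize $p$, changing only constants.

The trap lies within $C\psi$ of $-\rho p$. Since $\rho\ge1/\pi$, it is at distance at least $1.3$ from $p$. By (8) and comparison of Gaussian integrals,
$$\mu(\|x-p\|>1/4)\le C^ne^{-c\beta}\le e^{-n}.$$
Hence $\mathcal W(\mathrm{Law}(x_t),\mu)\ge1.05(1-3e^{-n})\ge1$ for all $t\le e^n$. ∎

### B.8 Completing the proof

We have $\bar\epsilon^{-2}=\alpha/\log\alpha$ and $\epsilon^{3/2}\bar\epsilon^{-4}=\alpha^{5/4}/\log^2\alpha$. So parts (a) and (c) of Theorem A.1 follow from Proposition B.5 and Lemma B.4.

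For (d), take $K=\alpha^{1/20}$ and $R=c_4\,\epsilon\log\alpha$, which satisfy (12). Here $D\le\sqrt\epsilon$, and $\psi\le C\sqrt\epsilon=C\alpha^{-1/4}$ for every $p_0\in\mathcal P$. So (15) holds when $c_4$ is small. Moreover, $\vartheta$ is a constant and $h\asymp\alpha^{-5/4}\log^2\alpha$. Applying Proposition B.7 at every point of $\mathcal P$ gives (d).

For (b), take $K=\log^{40}\alpha$ and $R=\epsilon^{2/3}/K^2$. These satisfy (12), and $D=\epsilon^{2/3}$. Let $p_0\in\mathcal P$ be nearest to the signal of small tilt in Lemma B.4. By (7), $\tau(p_0)\le C\bar\epsilon\,\epsilon$, so $\psi\le C\epsilon^{2/3}\log^{1/4}\alpha$. Then $\psi\sqrt R\le C\epsilon K^{-1}\log^{1/4}\alpha$, which gives (15). Finally, $h\ge1/(\alpha\log^{120}\alpha)$ and $\log(1/\vartheta)\le\log\log\alpha$. Proposition B.7 gives a signal that is frozen at every $\beta\ge m\log^{121}\alpha$.

In both cases, Proposition B.7 also supplies the stated local minimum. ∎
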